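\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{C_\mathrm{sum}}
\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{How Much Must a Cooperation Facilitator Know?\\
The Gain of Low-Rate Cooperation with Limited Input Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two encoders of a multiple access channel (MAC) can raise their sum-rate with the help of a cooperation facilitator (CF), a node that listens to both over rate-limited input links and answers over rate-limited output links. The gain can have infinite slope in the total output capacity $\delta$, however small the positive input capacities are. The known converse for small $\delta$ gives the CF both messages, so it cannot tell what the input links are worth. This work determines their value. For every two-user Gaussian MAC with nonorthogonal users and all positive input capacities, we show that the average-error sum-capacity gain is $\sqrt{2V\delta}+O(\delta^{5/8})$ as $\delta\to0$, and we identify $V$. For the scalar channel, $V$ has a single-letter formula. For vector channels with covariance constraints, $V$ is the supremum over blocklengths of a matrix program. It has a closed form when the input links are large, but in general neither $V$ nor the sum-capacity is computable. We also find a single-letter coefficient for a class of nondegenerate discrete MACs when only one input link is limited. The converses rest on a new wringing inequality whose leading constants are sharp.
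\end{abstract}

\section{Introduction}

Encoders that share a channel do better when their codewords are correlated. Creating that correlation takes communication, and it is natural to ask how much rate a given amount of communication buys.

Under conferencing \cite{Willems}, the sum-capacity grows by at most the total capacity of the added links. Noorzad, Effros, and Langberg found a different behavior when the encoders communicate through a third node, the cooperation facilitator (CF) \cite{cost,kuser}. Each encoder tells the CF part of its message. The CF then returns a short index that steers the encoders toward a favorable pair of codewords. If the output links have total capacity $\delta$, the gain can be of order $\sqrt\delta$.

This gain is paid for on the input links, since the CF has to know something about the codewords in order to choose among them. In \cite{NEL}, the same authors prove that the average-error gain of a discrete MAC vanishes as $\delta\to0$. They handle arbitrary input links by replacing them with links that carry the entire messages. That suffices for continuity, but it leaves the following question open: For given input capacities, how large is the gain?

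We answer this question to leading order in $\delta$ for the Gaussian MAC. The gain is $\sqrt{2V\delta}$, where $V$ measures the overlap between the parts of the two signals that the CF can learn. As an example, take a symmetric scalar network with total signal-to-noise ratio at least $2.52$ and total input capacity $c\le0.62$ nats. The gain is then asymptotic to
\[
0.638\ldots\times\sqrt{c\,\delta},
\]
whatever the power. The best strategy spends the input links on a fraction of the channel uses, and on those the CF learns about $72\%$ of the received power.

Our formula also covers vector Gaussian channels, where limited input links change the nature of the problem. With full knowledge at the CF, $V$ is the trace of a product of two matrices. With limited knowledge, no algorithm computes it.

The converse needs a new form of wringing. The arguments of Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede}, and Kosut's refinement \cite{Kosut}, condition on a little information until the inputs are nearly independent. They do not give the best constant for the correlation that remains. We bound that correlation by the same expression that holds for Gaussian vectors, with an error of lower order uniformly in the dimension.

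Two recent works are close in method. Yavas and Tan \cite{YT} split MAC codebooks into sub-Gaussian cells and prove a Gaussian approximation for a bilinear form in two independent codewords. Their result is on the central limit scale, whereas our vectors share information linear in the blocklength. Wydaeghe \cite{Wyd} uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} and the choice of signal subspaces to prove uncomputability for Gaussian networks with many relays or many users. We use the same theorem for two encoders and one decoder. Decomposing a measure into concentrated pieces is also a theme of \cite{Austin}.

\section{The Network Model}

Logarithms are natural. Encoder $i\in\{1,2\}$ has a uniform message $W_i$ of rate $R_i$, and the messages are independent. At blocklength $n$, encoder $i$ sends the CF a function $\varphi_i(W_i)$ that takes at most $e^{nc_i}$ values, where $\Cin=(c_1,c_2)$. The CF returns $Z_i=\psi_i(\varphi_1,\varphi_2)$, which takes at most $e^{nC^i_\mathrm{out}}$ values. The codeword $X_i^n$ is a function of $(W_i,Z_i)$. The sum-capacity $\Cs(\Cin,\Cout)$ is the supremum of $R_1+R_2$ over rate pairs achievable with vanishing average error probability. We write
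\[
\delta=C^1_\mathrm{out}+C^2_\mathrm{out},\qquad C_0=\Cs(\mathbf0,\mathbf0).
\]

A \emph{Gaussian MAC} is given by $d\times d$ matrices $S_0\succ0$ and $S_1,S_2\succeq0$. Its output is $Y_t=X_{1t}+X_{2t}+\Xi_t$, with i.i.d.\ noise $\Xi_t\sim\mathcal N(0,S_0)$, and its inputs satisfy
\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n\E[X_{it}X_{it}^T]\preceq S_i .
\end{equation}
After an invertible linear change of coordinates, we may and do assume that $S_0+S_1+S_2=I$. We call the users \emph{nonorthogonal} if $S_1S_2\ne0$ in these coordinates. The scalar channel with unit noise and powers $P_1,P_2$ has $S_i=s_i:=P_i/(1+P_1+P_2)$. Put $S=S_1+S_2$ and
\[
\ell(M)=-\tfrac12\log\det(I-M),
\]
so that $C_0=\ell(S)$. The function $\ell$ is convex, and $\ell(tM)\le t\ell(M)$ for $t\in[0,1]$.

We view a block of $n$ symbols as a vector in $\R^{nd}$, on which a $d\times d$ matrix acts symbol by symbol. For an $nd\times nd$ matrix $K$, let $\tau(K)$ be the average of its $n$ diagonal $d\times d$ blocks. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. No implied constant depends on $n$.

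\section{Prior Results on the Gain of Low-Rate Cooperation}

For a broad class of discrete MACs and for the Gaussian MAC, the gain is at least a constant times $\sqrt\delta$ for any positive $\Cin$ \cite{kuser,NLE}. For a discrete MAC and a CF that knows both messages, Kosut, Effros, and Langberg \cite{KEL} achieve a gain of $\sqrt{2V_1\delta}+o(\sqrt\delta)$. Here $V_1$ is the variance of the information density after averaging over the channel noise.

In the other direction, every code satisfies $I(X_1^n;X_2^n)\le n\delta$. The continuity theorem of \cite{NEL} follows from this bound and Dueck's lemma. The same dependence constraint arises in the diamond network, where Kang and Liu \cite{KL} and Saeedi Bidokhti and Kramer \cite{SBK} bound it with an auxiliary receiver. None of these converses involves $\Cin$. The only one we know of that does is the conferencing bound $\Cs\le C_0+c_1+c_2$, which does not involve $\delta$.

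\section{The Gain for Limited Input Links}

We begin with the scalar channel.

\begin{thm}\label{thm:scalar}
Consider the scalar Gaussian MAC with $P_1,P_2>0$, and fix $\Cin\in\R^2_{>0}$. As $\delta\to0$, uniformly in how $\delta$ is divided between the output links,
\begin{equation}\label{eq:main}
\Cs(\Cin,\Cout)=C_0+\sqrt{2V\delta}+O(\delta^{5/8}).
\end{equation}
Here $V$ is the maximum of $\E[a_1a_2]$ over nonnegative random variables $a_1,a_2$ that satisfy $a_1+a_2\le s_1+s_2$ and
\[
\E a_i\le s_i,\qquad \E\ell(a_i)\le c_i,\qquad \E\ell(a_1+a_2)\le c_1+c_2 .
\]
\end{thm}

The randomness represents time-sharing, and $a_i$ is the fraction of the received power that the CF learns from encoder $i$. In the symmetric case the program can be solved. Let $\theta^*=0.7153\ldots$ maximize $\theta^2/\ell(\theta)$ on $(0,1)$.

\begin{cor}\label{cor:sym}
In Theorem~\ref{thm:scalar}, let $c=c_1+c_2$, $s=s_1+s_2$, and $\theta=\min\{s,\theta^*\}$. Then
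\[
4V\le\begin{cases}
c\,\theta^2/\ell(\theta)& c\le\ell(\theta),\\
(1-e^{-2c})^2&\ell(\theta)\le c\le C_0,\\
s^2&c\ge C_0,
\end{cases}
\]
with equality if $P_1=P_2$ and $c_1=c_2$. In particular, $\sqrt{2V}\le0.6382\sqrt c$ for all powers.
\end{cor}

We next turn to vector channels. Let $\mathcal K_n$ be the set of pairs of positive semidefinite $nd\times nd$ matrices $(K_1,K_2)$ with $K_1+K_2=S$ and $\tau(K_i)=S_i$. These are the block covariances that achieve $C_0$. Define
\begin{equation}\label{eq:V}
V=\sup_n\max\ \frac1n\tr(M_1M_2),
\end{equation}
where the maximum is over $(K_1,K_2)\in\mathcal K_n$ and $0\preceq M_i\preceq K_i$ with
\begin{equation}\label{eq:cons}
\ell(M_i)\le nc_i,\qquad \ell(M_1+M_2)\le n(c_1+c_2).
\end{equation}

\begin{thm}\label{thm:vector}
For every Gaussian MAC with nonorthogonal users and every $\Cin\in\R^2_{>0}$, the expansion (\ref{eq:main}) holds with $V$ given by (\ref{eq:V}). The implied constant depends only on the channel and $\Cin$, and it is computable when these are rational.
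\end{thm}

If $(K_1,K_2)=(S_1+E,S_2-E)\in\mathcal K_n$, then $\tr(K_1K_2)=n\tr(S_1S_2)-\|E\|_F^2$. Hence
\[
V=\tr(S_1S_2)\quad\text{whenever } c_i\ge\ell(S_i)\text{ and }c_1+c_2\ge C_0.
\]
For smaller input links, the supremum over $n$ cannot be removed.

\begin{thm}\label{thm:unc}
No algorithm takes a Gaussian MAC of arbitrary dimension with rational covariances, rational link capacities, and a rational $\epsilon>0$, and returns $\Cs(\Cin,\Cout)$ to within $\epsilon$. The same is true of $V$.
\end{thm}

Finally, consider a discrete MAC $W(y|x_1,x_2)$, and let $f(P)$ denote $I(X_1,X_2;Y)$ under the input law $P$. Call $W$ \emph{nondegenerate} if its entries are positive, the distributions $W(\cdot|x_1,x_2)$ are linearly independent, and there are $\kappa>0$ and an optimal product input $p_1^*p_2^*$ of full support such that
\[
f(p_1p_2)\le C_0-\kappa\big(|p_1-p_1^*|^2+|p_2-p_2^*|^2\big)\quad\text{for all }p_1,p_2 .
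\]
This holds, for example, for all channels near a pair of parallel binary symmetric channels with crossover probabilities in $(0,1/2)$. Let $Q$ be the output law under $p_1^*p_2^*$, and put $G(x_1,x_2)=D(W(\cdot|x_1,x_2)\|Q)-C_0$.

\begin{thm}\label{thm:disc}
For a nondegenerate discrete MAC with $c_1>0$ and $c_2\ge\log|\mathcal X_2|$, we have $\Cs(\Cin,\Cout)=C_0+\sqrt{2V\delta}+o(\sqrt\delta)$, where
\[
V=\max_{p(a|x_1):\,I(A;Y)\le c_1}\E\Big[\big(\E[G(X_1,X_2)|A,X_2]\big)^2\Big]
\]
and $(X_1,X_2)\sim p_1^*p_2^*$.
\end{thm}

Sections~\ref{sec:wring} and~\ref{sec:tools} describe the steps of the proofs. The details are in Section~\ref{sec:proofs}.

\section{A Sharp Wringing Inequality}\label{sec:wring}

Let $u,v$ be centered, jointly Gaussian vectors with covariances $M_1,M_2$. If their dependence is weak and evenly spread, the largest possible value of $\E\langle u,v\rangle$ is about $\sqrt{2I(u;v)\tr(M_1M_2)}$. For general vectors this fails badly, since one shared bit can make $u$ and $v$ equal. We show that conditioning restores it.

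Call a vector $u$ \emph{sub-Gaussian} if $\log\E e^{\langle\theta,u-\E u\rangle}\le|\theta|^2$ for all $\theta$.

\begin{thm}\label{thm:wring}
Let $u,v$ be finitely supported random vectors in $\R^N$, and let $0<\gamma<1$. There is a finite-valued $U$ with the following properties, in which $M_1,M_2,F$ denote the two covariances and the cross-covariance of $u,v$ given $U$.
\begin{enumerate}
\item[(a)] $I(U;u,v)\le\frac14\E\big(|\E[u|U]|^2+|\E[v|U]|^2\big)+\gamma^{3/2}\E|u|^2$.
\item[(b)] Given $U$, both vectors are sub-Gaussian. Moreover, $M_i\preceq2I$ and $\E\|F\|_F^2\le8I(u;v)$.
\item[(c)] For every matrix $G$ of operator norm at most one,
\[
\E\tr(G^TF)\le\frac{I(u;v)}\gamma+\frac\gamma2\,\E\tr(M_1GM_2G^T)+O(\gamma^{5/4}N),
\]
with an absolute implied constant.
\end{enumerate}
\end{thm}

By (a), the cost of conditioning is controlled by the energy of the conditional means. In a MAC that energy is wasted, so the conditioning pays for itself.

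The proof has two parts. Call $u$ \emph{$\gamma$-stable} if every finite-valued $Z$ jointly distributed with $u$ satisfies
\[
\log\det(I+\Cov u)-\E\log\det\big(I+\Cov(u|Z)\big)\le\gamma^{-3/2}I(u;Z).
\]

\begin{lem}[Decomposition]\label{lem:dec}
In the setting of Theorem~\ref{thm:wring}, there is a $U$ satisfying (a) and $I(u;v|U)\le I(u;v)$, given which both vectors are sub-Gaussian and $u$ is $\gamma$-stable.
\end{lem}

\begin{lem}[Gaussian comparison]\label{lem:core}
Let $u,v\in\R^N$ be centered, finitely supported, and sub-Gaussian, with covariances $M_1,M_2$. If $u$ is $\gamma$-stable, then
\[
\gamma\E\langle u,v\rangle\le I(u;v)+\frac{\gamma^2}2\tr(M_1M_2)+O(\gamma^{9/4}N).
\]
\end{lem}

Lemma~\ref{lem:core} would follow from the Donsker--Varadhan inequality if $v$ were Gaussian. We therefore add to $\gamma v$ a larger Gaussian vector $w$, independent of $v$ and almost optimally correlated with $u$. The sum is close to a Gaussian vector. We construct $w$ so that $\E[u|v,w]$ is nearly linear, which makes the approximation error nearly uncorrelated with $u$.

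\section{From Wringing to Sum-Capacity}\label{sec:tools}

Let $T_i=(\varphi_i(W_i),Z_i)$ be the traffic on the links of encoder $i$. Given $(T_1,T_2)$, the messages are independent, and the law of $W_i$ depends only on $T_i$. Thus
\begin{equation}\label{eq:T}
X_1^n-T_1-T_2-X_2^n,\qquad I(T_1,X_1^n;T_2,X_2^n)\le n\delta,\qquad H(T_i)\le n(c_i+\delta).
\end{equation}
The middle bound holds because $I(W_1,Z_1;W_2,Z_2)\le H(Z_1)+H(Z_2)$. These are the only properties of the CF that our converses use.\footnote{They also hold when $T_i$ is the transcript of several rounds with the CF, so additional rounds do not change the expansions.}

We apply Theorem~\ref{thm:wring} to the CF's estimates $\E[X_i^n|T_i]$ of the codewords. This yields matrices that are nearly feasible in (\ref{eq:V}), and the next lemma repairs them.

\begin{lem}[Rounding]\label{lem:round}
Let $0\preceq M_i\preceq K_i$, where $K_i$ is supported on the range of $S_i$ in each symbol. Suppose that $\|K_1+K_2-S\|_1\le\epsilon n$ and $\tau(K_i)\preceq S_i+\epsilon I$, with $\epsilon$ small. Then there are $(K_1',K_2')\in\mathcal K_n$ and $0\preceq M_i'\preceq K_i'$ with $\|K_i-K_i'\|_1+\|M_i-M_i'\|_1=O(n\sqrt\epsilon)$.
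\end{lem}

For achievability we use a simple case of the coding scheme of \cite{cost,kuser}.

\begin{lem}[Coding]\label{lem:code}
Let $p(a_1,a_2)p(x_1^n|a_1)p(x_2^n|a_2)$ be a finite law for a discrete MAC, or a centered Gaussian law satisfying (\ref{eq:power}) for a Gaussian MAC. Suppose that
\[
I(A_1;A_2)<n\delta,\quad 2n\delta<I(A_i;Y^n)\le nc_i,\quad I(A_1,A_2;Y^n)+I(A_1;A_2)\le n(c_1+c_2).
\]
Then $n\Cs(\Cin,\Cout)\ge I(X_1^n,X_2^n;Y^n)-4n\delta$.
\end{lem}

Theorem~\ref{thm:unc} relies on the following form of $\mathrm{MIP}^*=\mathrm{RE}$. It is \cite[Theorem 12.6]{MIP}, restated for real projections as in \cite[Section 4]{Wyd}.

\begin{prop}\label{prop:mip}
From a Turing machine one can compute a finite set of questions $x$, a set $[q]$ of answers, and a set $\mathcal L$ of pairs $((x,a),(y,b))$ with the following property. Consider families of real $n\times n$ orthogonal projections with $\sum_aP_{xa}=I$ for every $x$. If the machine halts, then for some $n$ some family has $P_{xa}P_{yb}=0$ on $\mathcal L$. Otherwise every family has $\sum_{\mathcal L}\tr(P_{xa}P_{yb})\ge n/2$.
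\end{prop}

A \emph{reflection} is a real symmetric orthogonal matrix. Let $H$ be a rational symmetric matrix, divided into blocks, whose diagonal blocks are zero. Define
\[
\mu(H)=\inf_n\min_R\frac1n\tr(RHRH),
\]
where $H$ stands for $H\otimes I_n$ and $R$ ranges over the reflections that are block diagonal for this division.

\begin{lem}\label{lem:mu}
No algorithm approximates $\mu(H)$ to arbitrary precision.
\end{lem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:dec} (Decomposition)}

Let $P$ be the law of $(u,v)$. For a law $P'$ on its support, define
\[
\Psi(P')=H(P')+\tfrac14\big(|\E_{P'}u|^2+|\E_{P'}v|^2\big)-\gamma^{3/2}\log\det(I+\Cov_{P'}u).
\]
Among all finite-valued $U$ with $I(u;v|U)\le I(u;v)$, choose one that maximizes $\E\Psi(P_{u,v|U})$. A maximizer exists because the triples $(P',I_{P'}(u;v),\Psi(P'))$ form a compact set in finite dimension, whose convex hull is also compact. Comparing with a constant $U$ and using $\log\det(I+\Cov u)\le\E|u|^2$ gives (a).

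Fix a value of $U$ and work under the conditional law. Let $Z$ be generated from $u$ alone. Then $I(u;v|Z)\le I(u;v)$, so refining by $Z$ is allowed and cannot increase the average of $\Psi$. The entropy term drops by $I(u;Z)$. The other terms are convex in $P'$, so none of them drops, and each therefore rises by at most $I(u;Z)$. This proves $\gamma$-stability and
\[
\E|\E[u|Z]-\E u|^2\le4I(u;Z).
\]
Now let $Z$ be an indicator of probability $p\to0$, with $u$ having law $Q$ given $Z=1$. Then $I(u;Z)=pD(Q\|P_u)+O(p^2)$, so $|\E_Qu-\E u|^2\le4D(Q\|P_u)$ for every $Q$ on the support of $u$. By the Gibbs variational formula, $u$ is sub-Gaussian. Refining by a variable generated from $v$ shows the same for $v$.

\subsection{Proof of Lemma~\ref{lem:core} (Gaussian Comparison)}

Throughout, $\Gamma$ and $\Gamma'$ are standard Gaussian vectors independent of everything introduced before them. A centered sub-Gaussian $u$ has $\Cov u\preceq2I$ and satisfies
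\begin{align}
\E|\E[u|Z]|^2&\le4I(u;Z),\label{eq:f1}\\
\E|\Pi(Z)u|^2&\le8I(u;Z)+4\E\rank\Pi(Z),\label{eq:f2}\\
D(\sqrt s\,u+\Gamma\,\|\,\Gamma)&\le s^2N\label{eq:f3}
\end{align}
for every $Z$, every orthogonal projection $\Pi(Z)$, and every $s>0$. The first bound is the Donsker--Varadhan inequality applied to $\langle u,\E[u|Z]\rangle/2$. The second follows in the same way from
\[
\E e^{|\Pi u|^2/8}=\E e^{\langle\Pi\Gamma,u\rangle/2}\le\E e^{|\Pi\Gamma|^2/4}=2^{\rank\Pi/2},
\]
valid for fixed $\Pi$. By the I-MMSE formula \cite{GSV}, the left side of (\ref{eq:f3}) equals $\frac12\int_0^s\E|\E[u|\sqrt r\,u+\Gamma]|^2dr$. By (\ref{eq:f1}), the integrand is at most $4rN$.

We also use Talagrand's inequality \cite{Tal}: any law $P$ can be coupled with $\mathcal N(0,\Sigma)$ at mean squared distance at most $2\|\Sigma\|\,D(P\|\mathcal N(0,\Sigma))$.

By (\ref{eq:f1}), $\E\langle u,v\rangle\le\sqrt{8NI(u;v)}$. This proves the lemma if $I(u;v)\ge8\gamma^2N$. Assume from now on that $I(u;v)\le8\gamma^2N$.

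\emph{Step 1: Truncating the conditional covariance.}
Let $K=\Cov(u|v)$, and let $\Pi$ project onto its eigenspaces with eigenvalues above $8$. Since $\rank\Pi\le\tr(\Pi K)/8$, (\ref{eq:f2}) gives $\E\tr(\Pi K)\le16I(u;v)$. Put
\[
u'=(I-\Pi)(u-\E[u|v]),\qquad K'=\Cov(u'|v)=(I-\Pi)K\preceq8I.
\]
Together with (\ref{eq:f1}), this yields
\begin{equation}\label{eq:trunc}
\E|u-u'|^2=O(\gamma^2N).
\end{equation}
Strong concavity of $\log\det$ between $I$ and $9I$ implies
\begin{align*}
\log\det(I+K)\le{}&\log\det(I+M_1)+\tr\big((I+M_1)^{-1}(K'-M_1)\big)\\
&-\tfrac1{162}\|K'-M_1\|_F^2+\tr(\Pi K).
\end{align*}
Take expectations, and use $\E K'\preceq M_1$ and $\gamma$-stability. We obtain
\begin{equation}\label{eq:stab}
\E\|K'-M_1\|_F^2=O(\gamma^{1/2}N).
\end{equation}

\emph{Step 2: An exactly Gaussian observation of $u$.}
Let $z=\sqrt\gamma\,u+\Gamma$. By (\ref{eq:f3}),
\[
\E D(P_{z|v}\|P_\Gamma)=D(P_z\|P_\Gamma)+I(z;v)\le9\gamma^2N.
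\]
Apply Talagrand's inequality for each value of $v$. This generates from $(z,v)$ a vector $g$ that is standard Gaussian given $v$ and satisfies $\E|z-g|^2=O(\gamma^2N)$. We have
\begin{equation}\label{eq:ig}
I(u;g|v)\le I(u;z|v)\le\tfrac\gamma2\E|u|^2.
\end{equation}
By (\ref{eq:f1}), both $\E[u|z,v]$ and $\E[u|g,v]$ then have mean square $O(\gamma N)$. Hence
\begin{equation}\label{eq:ug}
\E\langle u,g\rangle=\sqrt\gamma\,\E|u|^2-\E\big\langle\E[u|z,v],z-g\big\rangle=\sqrt\gamma\,\E|u|^2+O(\gamma^{3/2}N).
\end{equation}
Let $B=\E[u'g^T|v]=\sqrt\gamma K'-\E[u'(z-g)^T|v]$. Since $K'\preceq8I$, the last matrix has squared Frobenius norm at most $8\E[|z-g|^2|v]$. So (\ref{eq:stab}) gives
\begin{equation}\label{eq:B}
\E\|B/\sqrt\gamma-M_1\|_F^2=O(\gamma^{1/2}N).
\end{equation}

\emph{Step 3: Making the estimate linear.}
Set $\rho=\gamma^{1/4}$, $t=\rho^2\gamma=\gamma^{3/2}$, and
\[
w=\sqrt t\,\big(\rho g+\sqrt{1-\rho^2}\,\Gamma'\big).
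\]
Then $w\sim\mathcal N(0,tI)$ is independent of $v$. The map from $g$ to $w/\sqrt t$ contracts divergence from the standard Gaussian law by the factor $\rho^2$ \cite[Chapter 5]{BGL}. Thus $I(u;w|v)\le\rho^2I(u;g|v)$, and (\ref{eq:ig}) and (\ref{eq:ug}) give
\begin{equation}\label{eq:w}
I(u;w|v)\le\tfrac t2\E|u|^2,\qquad\E\langle u,w\rangle=t\,\E|u|^2+O(\gamma^{5/2}N).
\end{equation}

For each $v$, expand $\E[u'|v,g]$ in Hermite polynomials of $g$. Its constant term is zero, its linear term is $Bg$, and its overall mean square is $O(\gamma N)$. Passing to $\E[u'|v,w]$ multiplies the terms of degree $j$ by $\rho^j$. So $\E[u'|v,w]$ differs from $Bw/\sqrt\gamma$ by a vector of mean square $O(\rho^4\gamma N)=O(\gamma^2N)$.

Put $y=w+\gamma v$. Combining the last estimate with (\ref{eq:trunc}), (\ref{eq:B}), and $\E|\gamma M_1v|^2=O(\gamma^2N)$, we get
\begin{equation}\label{eq:lin}
\E\big|\E[u|v,w]-M_1y\big|^2=O(\gamma^2N).
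\end{equation}

\emph{Step 4: Replacing $y$ by a Gaussian vector.}
The covariance of $y$ is $\Sigma=tI+\gamma^2M_2$. By (\ref{eq:f3}) applied to $v$,
\[
D(P_y\|\mathcal N(0,\Sigma))\le D(P_y\|\mathcal N(0,tI))\le(\gamma^2/t)^2N=\gamma N.
\]
We can therefore generate from $y$ a vector $\theta\sim\mathcal N(0,\Sigma)$ such that $\xi=y-\theta$ has $\E|\xi|^2=O(\gamma^{5/2}N)$. Because $y$ and $\theta$ have the same second moments, $\E\langle M_1y,\xi\rangle=\frac12\E\langle M_1\xi,\xi\rangle$. By (\ref{eq:lin}) and the Cauchy--Schwarz inequality,
\[
\E\langle u,\xi\rangle=\E\big\langle\E[u|v,w],\xi\big\rangle=O(\gamma^{9/4}N).
\]
With (\ref{eq:w}), this shows that
\[
\E\langle u,\theta\rangle=t\,\E|u|^2+\gamma\E\langle u,v\rangle+O(\gamma^{9/4}N).
\]
On the other hand, the Donsker--Varadhan inequality and (\ref{eq:w}) give
\[
\E\langle u,\theta\rangle\le I(u;v,w)+\tfrac12\tr(M_1\Sigma)\le I(u;v)+t\,\E|u|^2+\tfrac{\gamma^2}2\tr(M_1M_2).
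\]
Comparing the last two displays completes the proof.

\subsection{Proof of Theorem~\ref{thm:wring}}

Take $U$ from Lemma~\ref{lem:dec}. Given a value of $U$, center both vectors. Then $\|F\|_F^2\le2\E|\E[u|v]|^2\le8I(u;v)$ by (\ref{eq:f1}), and Lemma~\ref{lem:core} applies to $u$ and $Gv$. Averaging over $U$ and using $I(u;v|U)\le I(u;v)$ gives (b) and (c).

\subsection{Proof of Lemma~\ref{lem:round} (Rounding)}

Restrict to the range of $S$ and conjugate by $S^{-1/2}$. This changes norms by constant factors and makes $S_1+S_2=I$. Split the space into the parts where $S_1=0$, where $S_1=I$, and where $0\prec S_1\prec I$.

The matrix $K_1$ vanishes on the first part and $K_2$ on the second. Hence, up to $O(\epsilon n)$ in trace norm, $K_1=0\oplus I\oplus A$ and $K_2=I\oplus0\oplus(I-A)$. After truncating its eigenvalues at one, we may assume that $0\preceq A\preceq I$. The hypotheses also give $\tau(K_i)=S_i+O(\epsilon)$. So for a suitable $\lambda=O(\epsilon)$, the matrix $E=S_1-(1-\lambda)\tau(A)$ on the third part satisfies $0\preceq E\preceq\lambda I$. Replacing $A$ by $(1-\lambda)A+E$ gives $(K_1',K_2')\in\mathcal K_n$ with $\|K_i-K_i'\|_1=O(\epsilon n)$.

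Write $M_i=K_i^{1/2}Q_iK_i^{1/2}$ with $0\preceq Q_i\preceq I$, and set $M_i'=(K_i')^{1/2}Q_i(K_i')^{1/2}$. The Powers--St\o rmer inequality states that $\|K_i^{1/2}-(K_i')^{1/2}\|_F^2\le\|K_i-K_i'\|_1$. The Cauchy--Schwarz inequality now gives $\|M_i-M_i'\|_1=O(n\sqrt\epsilon)$.

\subsection{Proof of Lemma~\ref{lem:code} (Coding)}

Write $Y=Y^n$, and treat each block of $n$ channel uses as one symbol. Since $I(A_1;A_2|Y)\ge0$, there are $\rho_i\in[I(A_i;Y),nc_i]$ with
\[
\rho_1+\rho_2=I(A_1,A_2;Y)+I(A_1;A_2).
\]
They satisfy $\rho_1\le I(A_1;Y,A_2)$ and $\rho_2\le I(A_2;Y,A_1)$.

Code over $b$ symbols. Encoder $i$ sends the CF a first part $w_i$ of its message, with rate $r_i$ just below $\rho_i-2n\delta$. For each $(w_i,z_i)$, draw an i.i.d.\ codeword from $p(a_i)$. Superimpose on it a random codebook for the second part of the message, using $p(x_i^n|a_i)$. The CF chooses $(z_1,z_2)$ so that the two $A$-codewords are jointly typical. This succeeds with high probability by the mutual covering lemma \cite{EK}.

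The decoder first looks for the unique pair of $A$-codewords that is jointly typical with its output. A union bound over the CF's choice costs a factor $e^{bn\delta}$ and leaves the competing codewords independent of the transmitted ones. By the packing lemma \cite{EK}, decoding succeeds because $r_i+2n\delta<\rho_i$.

Given the $A$-codewords, the inputs are independent. The second parts can therefore be decoded at any sum-rate below $I(X_1^n,X_2^n;Y|A_1,A_2)$, as in an ordinary MAC. Adding the rates proves the claim.

In the Gaussian case, define typicality by empirical covariances and scale the inputs by a factor just below one. Replace any codeword that violates (\ref{eq:power}) by zero.

\subsection{Proof of Theorem~\ref{thm:vector}}

Taking $M_i$ to be a small multiple of $S_i$ gives a computable positive lower bound on $V$. Also $V\le d$. Every constant below is explicit in terms of the channel and $\Cin$.

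\emph{Converse.}
Fix a code, put $N=nd$, and omit the superscript $n$. By Fano's inequality, it suffices to bound
\[
g=I(X_1,X_2;Y)-nC_0,
\]
and we may assume that $g\ge0$. Apply Theorem~\ref{thm:wring} to $u=\E[X_1|T_1]$ and $v=\E[X_2|T_2]$, with $\gamma=\sqrt{2\delta/V}$. Generate $U$ from $(u,v)$ alone, and put $J=I(U;u,v)$ and $K_i=\Cov(X_i|U)$.

By (\ref{eq:T}), $I(u;v)\le n\delta$. Also $X_1-u$ has mean zero given $(T_1,T_2,X_2,U)$, and symmetrically for $X_2-v$. Hence $M_i\preceq K_i$ and
\[
\Sigma:=\Cov(Y|U)=S_0+K_1+K_2+F+F^T.
\]
Let $p=n\tr S-\E\tr(K_1+K_2)$. By (\ref{eq:power}), $p$ is at least $\E(|\E[u|U]|^2+|\E[v|U]|^2)$. So (a) gives $J\le p/4+\gamma^{3/2}N$.

The Gaussian maximum entropy bound gives $g\le J+\frac12\E\log\det\Sigma$. We have $\log x\le x-1-(\sqrt x-1)^2$ and $\E\tr(\Sigma-I)=2\E\tr F-p$. Therefore
\begin{equation}\label{eq:g}
g+\tfrac14p+\tfrac12\E\|\Sigma^{1/2}-I\|_F^2\le\E\tr F+\gamma^{3/2}N.
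\end{equation}
By (b), $\E\|F\|_1\le\sqrt{8Nn\delta}$. Thus each term on the left of (\ref{eq:g}) is $O(n\sqrt\delta)$, and so is $J$. From $\|\Sigma-I\|_1\le\|\Sigma^{1/2}-I\|_F\|\Sigma^{1/2}+I\|_F$, we conclude that
\begin{equation}\label{eq:white}
\E\|K_1+K_2-S\|_1=O(n\delta^{1/4}).
\end{equation}

We now use the input links. Conditioning on $T_1$ as well gives
\begin{align*}
nC_0&\le J+H(T_1)+I(X_1,X_2;Y|U,T_1)\\
&\le J+n(c_1+\delta)+nC_0+\tfrac12\E\log\det\Cov(Y-u|U),
\end{align*}
where $\Cov(Y-u|U)=S_0+K_1+K_2-M_1$. The same argument applies to $T_2$ and to $(T_1,T_2)$. So for each nonempty $\mathcal A\subseteq\{1,2\}$,
\begin{equation}\label{eq:in}
-\tfrac12\E\log\det\Big(S_0+K_1+K_2-\sum_{i\in\mathcal A}M_i\Big)\le n\sum_{i\in\mathcal A}c_i+O(n\sqrt\delta).
\end{equation}

Form direct sums of these matrices over the values of $U$, with multiplicities approximating the law of $U$ as closely as we like. By (\ref{eq:power}), each input lies in the range of $S_i$ and $\E\tau(K_i)\preceq S_i$. By (\ref{eq:white}), Lemma~\ref{lem:round} then applies with $\epsilon=O(\delta^{1/4})$.

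On matrices that dominate $S_0$, the function $\log\det$ is Lipschitz in trace norm. So by (\ref{eq:in}), the rounded matrices satisfy (\ref{eq:cons}) up to $O(\delta^{1/8})$ per symbol. Multiplying $M_1'$ and $M_2'$ by $1-O(\delta^{1/8})$ makes them feasible. Since $M_i\preceq2I$, it follows that
\[
\E\tr(M_1M_2)\le n\big(V+O(\delta^{1/8})\big).
\]
Finally, (\ref{eq:g}) and (c) with $G=I$ give
\[
\frac gn\le\frac\delta\gamma+\frac\gamma2V+O(\delta^{5/8})=\sqrt{2V\delta}+O(\delta^{5/8}).
\]

\emph{Achievability.}
Take feasible matrices in (\ref{eq:V}) with $\nu=\tr(M_1M_2)/n\ge V/2$. Put $\gamma^2=2\delta/(\nu+3\delta)$, and let $t\in[1/2,1]$. Let $A_1,A_2$ be jointly Gaussian with covariances $tM_i$ and cross-covariance $F=t\gamma M_1M_2$. Let $X_i$ be $A_i$ plus an independent Gaussian vector of covariance $K_i-tM_i$.

The canonical correlations of $A_1,A_2$ are the singular values of $\gamma M_1^{1/2}M_2^{1/2}$. Hence
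\[
I(A_1;A_2)\le\frac{\gamma^2n\nu}{2(1-\gamma^2)}<n\delta.
\]
Moreover, $\|F\|_F^2\le2n\delta$ and
\begin{gather*}
\Cov Y=I+F+F^T,\qquad\Cov(Y|A_1,A_2)=I-tM_1-tM_2,\\
\Cov(Y|A_1)=I-tM_1-t\gamma^2M_2M_1M_2.
\end{gather*}
All of these dominate $S_0$. Up to errors $O(n\delta)$, we therefore have
\begin{gather*}
I(X_1,X_2;Y)=nC_0+t\gamma n\nu,\qquad I(A_i;Y)=\ell(tM_i)+t\gamma n\nu,\\
I(A_1,A_2;Y)=\ell(tM_1+tM_2)+t\gamma n\nu.
\end{gather*}
Note that $\ell(tM_i)\ge tn\nu/2$. So for small $\delta$, the hypotheses of Lemma~\ref{lem:code} hold with a suitable $t=1-O(\sqrt\delta)$. This gives $\Cs\ge C_0+\sqrt{2\nu\delta}-O(\delta)$, uniformly in $n$ and the matrices. Now let $\nu\to V$.

\subsection{Proofs of Theorem~\ref{thm:scalar} and Corollary~\ref{cor:sym}}

We evaluate (\ref{eq:V}) for $d=1$. Given feasible matrices, work in an eigenbasis of $M_1+M_2$. Let $(a_1,a_2)$ be the diagonal entries of $(M_1,M_2)$ at a uniformly random position. The off-diagonal entries of the two matrices are opposite, so $\tr(M_1M_2)\le n\E[a_1a_2]$. Hadamard's inequality gives $n\E\ell(a_i)\le\ell(M_i)$, and the other constraints of Theorem~\ref{thm:scalar} are immediate.

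Conversely, take an admissible pair $(a_1,a_2)$. After shrinking it slightly, we may assume that it is uniform on a list of $n$ values. Let $M_1,M_2$ be the corresponding diagonal matrices. Put $K_1=M_1+\lambda(sI-M_1-M_2)$ and $K_2=sI-K_1$. Since $\E a_i\le s_i$, some $\lambda\in[0,1]$ gives $\tau(K_1)=s_1$. This proves the theorem.

For the corollary, let $r=\ell(a_1+a_2)\in[0,C_0]$. Then $4a_1a_2\le(1-e^{-2r})^2$ and $\E r\le c$. This function of $r$ is increasing, first convex and then concave. The stated bound is its upper concave envelope. In the symmetric case, the envelope is attained with $a_1=a_2$, and the individual constraints hold because $\ell(a)\le\ell(2a)/2$. Finally, $(\theta^*)^2/\ell(\theta^*)=0.81452\ldots$.

\subsection{Proof of Lemma~\ref{lem:mu}}

Start from the data in Proposition~\ref{prop:mip}. Introduce unknown $n\times n$ reflections $Z_0$, $Z_{xa}$, and $Z_e$ for $e=((x,a),(y,b))\in\mathcal L$, and unknown $2n\times2n$ reflections $U_{xa}$. Impose the linear equations
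\begin{equation}\label{eq:sys}
25U_{xa}=\begin{pmatrix}15Z_0&20Z_{xa}\\20Z_{xa}&-15Z_0\end{pmatrix},\qquad
\sum_aZ_{xa}=(q-2)Z_0,\qquad Z_e=Z_{xa}+Z_{yb}-Z_0.
\end{equation}
If the machine halts, then $Z_0=I$ and $Z_{xa}=I-2P_{xa}$ give a solution.

Conversely, suppose there is a sequence of approximate solutions with errors $o(\sqrt n)$ in Frobenius norm. Write $\approx$ for equality up to such an error, and multiply every block on the left by $Z_0$. Orthogonality in the first equation gives $Z_0Z_{xa}\approx(Z_0Z_{xa})^T$. Hence $Z_0Z_{xa}\approx I-2P_{xa}$ for some projections $P_{xa}$. The third equation makes $I-2P_{xa}-2P_{yb}$ nearly orthogonal. Squaring it and taking traces gives $\tr(P_{xa}P_{yb})=o(n)$ on $\mathcal L$.

The second equation gives $\sum_aP_{xa}\approx I$. Squaring and taking traces shows that $P_{xa}P_{xa'}\approx0$ for $a\ne a'$. Thus $h(\sum_aaP_{xa})\approx\sum_ah(a)P_{xa}$ for every fixed polynomial $h$. Rounding the eigenvalues of $\sum_aaP_{xa}$ to $[q]$ therefore yields nearby projections that sum exactly to $I$. By Proposition~\ref{prop:mip}, the machine halts.

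It remains to express the error through $\mu$. Every symmetric integer $2\times2$ matrix is an integer combination of matrices $hh^T$, with $h$ among $(1,0)^T$, $(0,1)^T$, and $(1,1)^T$. So apart from $25U_{xa}$, each equation is a sum of terms $\pm hh^T\otimes Z$, where $h=1$ in the last two equations of (\ref{eq:sys}). Replace each such term by $hh^T\otimes Z'$ with a fresh unknown $Z'$. For a minus sign, add the equation $Z'+Z=0$. For a plus sign, add $Z'+Z''=0$ and $Z''+Z=0$, with $Z''$ also fresh. Exact and approximate solvability are unchanged.

Let $R$ be the direct sum of all the unknowns. Equation $j$ now reads $B_jRB_j^T=0$ for an integer matrix $B_j$. Two different equations share at most one unknown, which has size $n\times n$. Hence $\|B_jRB_k^T\|_F^2/n$ is a known constant for $j\ne k$.

Stack the $B_j$ into a matrix $B$. The diagonal blocks of $B^TB$ are multiples of the identity, and we let $H$ be $B^TB$ with these blocks set to zero. Then
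\[
\frac1n\sum_j\|B_jRB_j^T\|_F^2=\frac1n\tr(RHRH)+h_0
\]
for a computable constant $h_0$. So $\mu(H)+h_0>0$ exactly when the machine does not halt. An algorithm for $\mu$ would enumerate the machines that do not halt, which is impossible.

\subsection{Proof of Theorem~\ref{thm:unc}}

By Theorem~\ref{thm:vector}, an algorithm for $\Cs$ gives one for $V$. We show that an algorithm for $V$ gives one for $\mu(H)$. All implied constants below are computable from $H$.

Let $\Lambda$ be the diagonal matrix that equals $iI$ on the $i$th block. Let $\mathcal W$ be the operation that multiplies block $(i,j)$ by $|i-j|$. For small rational $\eta>0$, put $L=\Lambda^2-\frac\eta2\mathcal WH$ and
\[
\Phi=\sup_n\max_{0\preceq Q_i\preceq I}\frac1n\big[2\tr(Q_1\Lambda Q_2\Lambda)-\tr(LQ_1)-\tr(LQ_2)\big].
\]

\emph{From $V$ to $\Phi$.}
For small $\eta$, the matrix $\mathcal G=\left(\begin{smallmatrix}L&\Lambda/2\\\Lambda/2&L\end{smallmatrix}\right)$ is positive definite. For small rational $\epsilon>0$, take input constraints $\epsilon(I\oplus0)$ and $\epsilon(0\oplus I)$, and noise covariance $\mathcal G^{-1}-\epsilon I$. After normalization, $S_i=\epsilon B_iB_i^T$, where $\mathcal G^{1/2}=[B_1\ B_2]$. The users are nonorthogonal because $B_1^TB_2=\Lambda/2$.

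The ranges of $S_1$ and $S_2$ are complementary, so $\mathcal K_n$ contains only $(S_1,S_2)$. Thus $M_i=\epsilon B_iQ_iB_i^T$ with $0\preceq Q_i\preceq I$, and
\[
\tr(M_1M_2)=\tfrac{\epsilon^2}4\tr(Q_1\Lambda Q_2\Lambda),\qquad\tr M_i=\epsilon\tr(LQ_i).
\]
For each of the three matrices $M$ in (\ref{eq:cons}), $0\le\ell(M)-\frac12\tr M=O(\epsilon^2n)$. Therefore
\[
\Phi=\max_{b_1,b_2}\Big[\frac8{\epsilon^2}V\Big(\frac{\epsilon b_1}2,\frac{\epsilon b_2}2\Big)-b_1-b_2\Big]+O(\epsilon),
\]
where the argument of $V$ is $\Cin$, and $b_1,b_2$ range over the positive multiples of $\epsilon$ up to a computable bound. So $\Phi$ is computable from $V$.

\emph{From $\Phi$ to $\mu$.}
The form $\tr(Q_1\Lambda Q_2\Lambda)$ is symmetric and positive definite. Replacing $Q_1$ and $Q_2$ by their average thus does not decrease the objective. By convexity, we may then take $Q_1=Q_2=(I+R)/2$ with $R$ a reflection.

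Write $\|\cdot\|_2=n^{-1/2}\|\cdot\|_F$, and let $X$ be the matrix with zero diagonal blocks and $\mathcal WX=H$. Since $\|\mathcal WR\|_F^2=2\tr\Lambda^2-2\tr(R\Lambda R\Lambda)$, expanding gives
\begin{equation}\label{eq:phi}
4\Phi=\eta^2\|H\|_2^2-\inf_{n,R}\|\mathcal W(R-\eta X)\|_2^2 .
\end{equation}
For a block diagonal reflection $R_0$, let $\mathcal PY=(Y+R_0YR_0)/2$. This is an orthogonal projection that commutes with $\mathcal W$. We claim that the infimum in (\ref{eq:phi}) equals
\begin{equation}\label{eq:claim}
\eta^2\inf_{n,R_0}\|\mathcal PH\|_2^2+O(\eta^3).
\end{equation}

For the upper bound, note that $Y=X-\mathcal PX$ anticommutes with $R_0$. So $R=(R_0+\eta Y)(I+\eta^2Y^2)^{-1/2}$ is a reflection, and $\mathcal W(R-\eta X)=-\eta\mathcal PH+O(\eta^2)$.

For the lower bound, we may assume that $R=A+\eta Y$, where $A$ is block diagonal, $Y$ has zero diagonal blocks, and $\|Y\|_2=O(1)$. The diagonal blocks of $R^2=I$ give $A^2\preceq I$ and $\tr(I-A^2)=O(\eta^2n)$. Hence $\|A-R_0\|_2=O(\eta)$ for a block diagonal reflection $R_0$. The off-diagonal blocks give $\|AY+YA\|_1=O(\eta n)$, and so $\|\mathcal PY\|_1=O(\eta n)$. Since $\mathcal W\mathcal PH$ has bounded operator norm,
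\[
\|\mathcal W(Y-X)\|_2^2\ge\|\mathcal W\mathcal PY-\mathcal PH\|_2^2\ge\|\mathcal PH\|_2^2-O(\eta).
\]
This proves the claim (\ref{eq:claim}).

Finally, $2\|\mathcal PH\|_2^2=\|H\|_2^2+\frac1n\tr(R_0HR_0H)$. Thus
\[
8\Phi=\eta^2\big(\|H\|_2^2-\mu(H)\big)+O(\eta^3).
\]
Taking $\eta$ small computes $\mu(H)$ to any precision, which contradicts Lemma~\ref{lem:mu}.

\subsection{Proof of Theorem~\ref{thm:disc}}

Identify input letters with standard basis vectors, and regard $G$ as a matrix. Optimality of $p_1^*p_2^*$ gives $Gp_2^*=0$ and $G^Tp_1^*=0$. Let $\Sigma_2$ be the covariance of $X_2\sim p_2^*$. In terms of the posterior $a=\E[X_1|A]$,
\begin{equation}\label{eq:Vd}
V=\max\big\{\E[a^TG\Sigma_2G^Ta]:\ \E a=p_1^*,\ \E f(ap_2^*)\ge C_0-c_1\big\}.
\end{equation}
Because $W$ is positive, $f$ is smooth as well as concave. Its gradient at $p_1^*p_2^*$ is $G$, up to an additive constant.

\emph{Achievability.}
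Assume that $V>0$. Take an optimal $A$ and erase it with small probability, so that $0<I(A;Y)<c_1$. Put $\phi=\E[G(X_1,X_2)|A,X_2]$ and $\nu=\E\phi^2$, and multiply the law of $(A,X_2)$ by $1+\gamma\phi$. This preserves both marginals and gives
\[
I(A;X_2)=\gamma^2\nu/2+O(\gamma^3),\qquad I(X_1,X_2;Y)=C_0+\gamma\nu+O(\gamma^2).
\]
Also $I(A,X_2;Y)+I(A;X_2)\le I(A;Y)+H(X_2)$. So Lemma~\ref{lem:code} applies with $A_1=A$, $A_2=X_2$, and $\gamma=(1-o(1))\sqrt{2\delta/\nu}$. Now let $\nu\to V$.

\emph{Converse.}
Define $g\ge0$ as before, and put $u=\E[X_1^n|T_1]-p_1^*$ and $v=X_2^n-p_2^*$. Apply Theorem~\ref{thm:wring} to $\sqrt{2\kappa}\,(u,v)$, padded with zeros to a common dimension, with a parameter of order $\sqrt\delta$. Let $M_i,F$ refer to the unscaled vectors, and let $m=\E(|\E[u|U]|^2+|\E[v|U]|^2)$. Then
\[
J=I(U;u,v)\le\kappa m/2+O(n\delta^{3/4}),\qquad\E\|F\|_F^2=O(n\delta).
\]
Fix $\epsilon>0$ and let $\gamma=\sqrt{2\delta/(V+\epsilon)}$. For the appropriate parameter, (c) rescales to
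\begin{equation}\label{eq:dc}
\E\tr(G^TF)\le\frac{n\delta}\gamma+\frac\gamma2\E\tr(M_1GM_2G^T)+O(n\delta^{5/8}).
\end{equation}

Given $U$, the input law at time $t$ is the product of its marginals plus the diagonal block $F_{tt}$. Bound $f$ by its tangent at that product. With $\Delta=\sum_tH(Y_t|U)-H(Y^n|U)$, we get
\[
g\le J-\kappa m-\Delta+\E\tr(G^TF)+O(\sqrt{mn\delta}).
\]
Hence
\begin{equation}\label{eq:dg}
g+\kappa m/4+\Delta\le\E\tr(G^TF)+O(n\delta^{3/4}).
\end{equation}
So $m$, $J$, and $\Delta$ are $O(n\sqrt\delta)$. It follows that $\E D(P_{Y^n|U}\|Q^n)=O(n\sqrt\delta)$ as well.

By Marton's inequality \cite{Marton}, we can couple $Y^n$, given $U$, with a sequence of law $Q^n$ at expected Hamming distance $O(n\delta^{1/4})$. By linear independence, there is a vector function $\chi$ with $\E[\chi(Y)|X_1,X_2]=X_2$. The coupling shows that the conditional covariance of $(\chi(Y_t))_{t\le n}$ is within $O(n\delta^{1/4})$ of a block diagonal matrix, in expected trace norm. Its off-diagonal blocks are those of $M_2$, and the diagonal blocks of $M_2$ are controlled by $m$. Thus $\E\|M_2-\Sigma_2\|_1=O(n\delta^{1/4})$. Let $a=\E[X_{1t}|T_1]$ with $t$ uniformly random. Since $M_1$ is bounded,
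\[
\E\tr(M_1GM_2G^T)\le n\,\E[a^TG\Sigma_2G^Ta]+O(n\delta^{1/4}).
\]

It remains to check that $a$ is nearly feasible in (\ref{eq:Vd}). The bound on $m$ gives $\E a=p_1^*+O(\delta^{1/4})$. Given $(U,T_1)$, the inputs at time $t$ are independent, with laws $a$ and $b=\E[X_{2t}|U,T_1]$. We have $I(T_1;v|U)\le n\delta+J$, so (\ref{eq:f1}) gives $\E|b-p_2^*|^2=O(\sqrt\delta)$. From
\[
nC_0\le J+H(T_1)+n\E f(ab),
\]
we then obtain $\E f(ap_2^*)\ge C_0-c_1-O(\delta^{1/4})$.

The laws of $a$ form a compact set, so $\E[a^TG\Sigma_2G^Ta]\le V+o(1)$ as $\delta\to0$, uniformly over codes. Substituting into (\ref{eq:dc}) and (\ref{eq:dg}) and letting $\epsilon\to0$ completes the proof.

\section{Summary}

For two-user Gaussian MACs with nonorthogonal users, we have found the leading term of the cooperation gain for all positive input capacities. It is given by a single-letter formula for the scalar channel and is uncomputable for vector channels in general. For nondegenerate discrete MACs, it has a single-letter formula when only one input link is limited. These expansions concern small output capacity. We have not determined the scalar Gaussian sum-capacity at a fixed positive output capacity, or the coefficient for discrete MACs with both input links limited.

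\end{document}
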